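\documentclass[aip,jmp,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Limit Laws of the Generalized Multinomial Distribution: A Sharp de Moivre-Laplace Theorem and Its Critical Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suyari and Scarfone built a generalized binomial distribution from the $q$-product and stated that it approaches a $q$-Gaussian on the scale $n^{q/2}$ for $0<q<2$. This paper determines the limit law of that distribution, and of its multinomial version with $d+1$ outcomes, throughout this range (with the usual cutoff for $q<1$). For fixed positive outcome parameters there is a critical index $q_c=(d+2)/(d+1)$. For $q<q_c$ the limit is a $q$-Gaussian, but on the scale $n^{q/(2+d(1-q))}$, which differs from $n^{q/2}$ unless $q=1$. For $q=q_c$ the relative frequencies have a limit density given explicitly by an $\alpha$-divergence. For $q>q_c$ they become uniform on the simplex. In each regime we find the exact order of convergence in total variation. Below $q_c$ our upper and lower bounds match for every $n$ and all positive outcome parameters, with constants depending only on $q$ and $d$. We also resolve the critical window and obtain exact large deviation asymptotics for $1<q<q_c$. Finally, we show that for two outcomes the scale $n^{q/2}$ is correct for a differently normalized model.
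\end{abstract}

\maketitle

\section{Introduction}

The de Moivre-Laplace theorem obtains the Gaussian law from finite counting. A counterpart for power laws should obtain the $q$-Gaussian in the same way. With this aim, Suyari and Scarfone \cite{SS14,SS26} defined a generalized binomial distribution $b_q(k;n,r)$ by prescribing its $q$-logarithm up to an additive constant. Their main result, Theorem 18 of Ref.~\onlinecite{SS26}, states that for $0<q<2$ and bounded $x_k$,
\begin{equation}
b_q(k;n,r)\sim P_n^*\exp_q\Big(-\frac{x_k^2}{2(P_n^*)^{1-q}}\Big),\qquad x_k=\frac{k-nr}{\sqrt{n^qr(1-r)}},
\label{source}
\end{equation}
where $P_n^*=b_q(\lfloor nr\rfloor;n,r)$. They conclude that the law of $x_k$ converges to a $q$-Gaussian.

Formula (\ref{source}) leaves $P_n^*$ undetermined. This is harmless for $q=1$. For $q\ne1$, however, $P_n^*$ enters the width of the profile, so the limit law cannot be found without controlling the distribution on its whole support. We supply this control. It changes the scale for every $q\neq1$, and for $q\ge3/2$ it changes the limit law as well.

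\subsection{Contributions: Limit Laws and Sharp Rates}

We work with $d+1$ outcomes, having positive parameters $r_0,\dots,r_d$, and put
\[
q_c:=\frac{d+2}{d+1}.
\]
The binomial case is $d=1$, $q_c=3/2$. The parameters $r_i$ are fixed, except in (iii).
\begin{enumerate}
\item[(i)] For $1<q<2$ we extend (\ref{source}) from $|k-nr|=O(n^{q/2})$ to $|k-nr|=o(n)$. With an $\alpha$-divergence in place of the quadratic term, it holds for all $k$ (Theorem \ref{thm:global}).
\item[(ii)] Large deviation probabilities eventually vanish for $q<1$. For $1<q<q_c$ they decay as a power of $n$, and we find the exponent and the constant (Theorem \ref{thm:ld}).
\item[(iii)] For $0<q<q_c$ we identify the correct scale and determine, up to constants depending only on $q$ and $d$, the total variation distance between the step-function density and the $q$-Gaussian, for every $n$ and $r$. We also give the first Edgeworth-type correction. This is our main result (Theorem \ref{thm:main}).
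\item[(iv)] For $q_c\le q<2$ we find the limit laws, which are not $q$-Gaussian, and the exact rates. The transition occurs in a window of width $1/\ln n$ around $q_c$ (Theorem \ref{thm:crit}).
\item[(v)] For $0<q<1+2/(d+1)$ we prove a $q$-Gaussian limit on the scale $n^{q/2}$, with a rate, under the linear normalization described in the numerical section of Ref.~\onlinecite{SS26} (Theorem \ref{thm:linear}).
\end{enumerate}
For the binomial distribution with fixed $r\ne1/2$, items (iii) and (iv) read as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
range & scale & limit law & exact order of the error\\ \hline
$0<q\le1$ & $n^{q/(3-q)}$ & $q$-Gaussian & $n^{-q/(3-q)}$\\
$1<q<3/2$ & $n^{q/(3-q)}$ & $q$-Gaussian & $n^{-(3-2q)/(3-q)}$\\
$q=3/2$ & $n$ & Eq.~(\ref{hell}) & $n^{-1}$\\
$3/2<q<2$ & $n$ & uniform & $n^{-(2q-3)}$
\end{tabular}
\end{center}

\subsection{Related Works and Organization}

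The $q$-multinomial coefficient and the $q$-Stirling formula are due to Suyari \cite{S06}. The distribution studied here, including its multinomial form and its leading-order relation to the $\alpha$-divergence, comes from Refs.~\onlinecite{SS14,SS26}, which are the closest earlier works.

The exponent $3-q$ is familiar in the continuous setting. It relates the width of a $q$-Gaussian to its parameter in a $q$-exponential family \cite{Naudts}, and it governs self-similar nonlinear diffusion \cite{TB}. Section \ref{sec:scale} applies the same balance of height and width. For $q=1$ the local expansion is classical \cite{SF}, and total variation bounds for the step-function density were proved by Carter \cite{Carter} and Ouimet \cite{Ouimet}. We adopt their way of comparing lattice and continuous laws, and claim novelty only for $q\ne1$.

Other routes to $q$-Gaussians use the $q$-Fourier transform \cite{UTS}, exchangeable binary variables \cite{RST}, or, recently, martingales with feedback \cite{BO}. They concern different models and do not apply to $b_q$. Hilhorst and Schehr \cite{HS} showed for two further models that a limit which looks $q$-Gaussian numerically need not be one.

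Sections \ref{sec:prelim} and \ref{sec:def} give the preliminaries and an exact representation of the distribution. Section \ref{sec:ld} treats large deviations. Section \ref{sec:clt} proves the main theorem, and Section \ref{sec:crit} covers $q\ge q_c$. Section \ref{sec:linear} discusses the linear normalization, and Section \ref{sec:end} concludes.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Throughout, $0<q<2$ and $d\ge1$. Let $\mathcal S=\{p\in[0,1]^{d+1}:\sum_ip_i=1\}$, with the measure $dp=dp_1\cdots dp_d$. We take $r=(r_0,\dots,r_d)\in\mathcal S$ with $\rho:=\min_ir_i>0$. The set $\Sigma_n$ of nonnegative integer vectors $(k_0,\dots,k_d)$ with sum $n$ has $N=\binom{n+d}{d}$ elements.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and in the two-sided bound $\asymp$, depend only on $q$ and $d$. Where $r$ is declared fixed, they may also depend on $r$, and $n$ is large.

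\subsection{$q$-Logarithm and $q$-Exponential}

We write $\ln_qx=(x^{1-q}-1)/(1-q)$ and $\exp_q(x)=[1+(1-q)x]_+^{1/(1-q)}$, with the ordinary functions at $q=1$. When the bracket vanishes, $\exp_q$ is $0$ for $q<1$ and $+\infty$ for $q>1$. Put $\psi(u)=\exp_q(-u)$. For $P>0$,
\begin{equation}
\exp_q(\ln_qP-y)=P\,\psi(y/P^{1-q}).
\label{rescale}
\end{equation}
Where $\psi$ is finite, $\psi'=-\psi^q$. In particular,
\begin{equation}
c\le-\psi'(u)\le C\qquad(-1/2\le u\le1).
\label{bilip}
\end{equation}
Set $s=1/(q-1)$ if $q>1$, and $s=d+2$ if $q=1$. For $q\ge1$,
\begin{equation}
|\psi^{(j)}(u)|\le C(1+u)^{-s-j}\qquad(u\ge-1/2,\ j=0,1,2).
\label{decay}
\end{equation}
Note that $s>d+1$ when $1\le q<q_c$.

For $q<1+2/d$, the $q$-Gaussian density on a $d$-dimensional Euclidean space is
\[
\mathcal G_q=g/Z,\qquad g(z)=\psi(|z|^2/2),\qquad Z=\int_{\mathbb R^d}g(z)\,dz .
\]

\subsection{An Exact Form of the $q$-Stirling Formula}

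Recall that $\ln_qk!_q=\sum_{j=1}^k\ln_qj$. We keep the Euler-Maclaurin remainder in integral form, so that the formula remains usable down to $k=0$.

\begin{proposition}
Let $R(y)=\int_0^y\{u\}u^{-q}du$, where $\{u\}$ is the fractional part. For integers $k\ge0$,
\begin{equation}
\ln_qk!_q=\int_0^k\ln_qu\,du+R(k).
\label{stirling}
\end{equation}
For real $m\ge1$ and $y\ge m/2$,
\begin{align}
|R(y)-R(m)|&\le4m^{-q}|y-m|,\label{R1}\\
R(y)-R(m)&=\tfrac12m^{-q}(y-m)+O\big(m^{-q}+m^{-q-1}(y-m)^2\big).\label{R2}
\end{align}
Moreover, $R(m)$ is at most $Cm^{1-q}$, $1+\ln m$ or $C$, according as $q<1$, $q=1$ or $q>1$.
\end{proposition}

\begin{proof}
Integration by parts gives $\int_{j-1}^j(u-j+1)u^{-q}du=\ln_qj-\int_{j-1}^j\ln_qu\,du$. This includes $j=1$, because $q<2$. Summing over $j$ proves (\ref{stirling}). The bound $0\le\{u\}\le\min(u,1)$ gives (\ref{R1}) and the last assertion. The function $\{u\}-\frac12$ has a bounded primitive, so another integration by parts gives $\int_m^y(\{u\}-\frac12)u^{-q}du=O(m^{-q})$. Taylor's formula for $\frac12\int_m^yu^{-q}du$ then yields (\ref{R2}).
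\end{proof}

\section{The Generalized Multinomial Distribution and Its Exact Representation}
\label{sec:def}

\begin{definition}[Refs.~\onlinecite{SS14,SS26}]
\label{def}
For $k\in\Sigma_n$ let
\[
W(k)=\ln_qn!_q-\sum_{i=0}^d\ln_qk_i!_q+\frac1{2-q}\sum_{i=0}^dk_i^{2-q}\ln_{2-q}r_i .
\]
The $q$-multinomial distribution is $b_q(k)=\exp_q(W(k)+\lambda)$, where $\lambda$ makes the total mass one. We write $K$ for a random vector with this law.
\end{definition}

For $d=1$ this is Definition 10 of Ref.~\onlinecite{SS26}, where $\lambda$ is written $\ln_qC_q$. For general $d$ it is Eq.~(26) of Ref.~\onlinecite{SS14}. When $q<1$ the cutoff in $\exp_q$ is unavoidable: $\ln_q$ is bounded on $(0,1]$, whereas for fixed $r$ the oscillation of $W$ has order $n^{2-q}$, by (\ref{exact}) below.

\begin{lemma}
\label{lem:norm}
The constant $\lambda$ exists and is unique. If $\tilde b(k)=\exp_q(W(k)+\tilde\lambda)$ is finite on $\Sigma_n$, then
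\[
\sum_k|b_q(k)-\tilde b(k)|=\Big|1-\sum_k\tilde b(k)\Big|.
\]
\end{lemma}

\begin{proof}
The total mass increases continuously from $0$ to $\infty$ with $\lambda$, strictly so where it is positive and finite. Every term is monotone in $\lambda$, so the differences $b_q(k)-\tilde b(k)$ have a common sign.
\end{proof}

Thus we never need to solve for $\lambda$. It suffices to guess it and estimate the resulting total mass.

For $t\ge-1$ let $\phi(t)=\int_0^t\ln_q(1+u)\,du$, and define
\[
I(p)=\sum_ir_i\,\phi\Big(\frac{p_i}{r_i}-1\Big)=\frac{\sum_ip_i^{2-q}r_i^{q-1}-1}{(1-q)(2-q)}\qquad(p\in\mathcal S).
\]
The last expression is for $q\ne1$; at $q=1$, $I$ is the Kullback-Leibler divergence. In the notation of Ref.~\onlinecite{SS26}, $I(p)=D_{2-q}(p\|r)/(2-q)$, the $\alpha$-divergence with $\alpha=2q-3$. Since $\phi''(t)=(1+t)^{-q}$, Taylor's formula and convexity give
\begin{equation}
\phi(t)=\frac{t^2}2-\frac{qt^3}6+O(t^4)\quad(|t|\le\tfrac12),\qquad\phi(t)\ge c\min(t^2,|t|)\quad(t\ge-1).
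\label{phi}
\end{equation}
In particular, $I(p)\asymp|p-r|^2$ on $\mathcal S$ for fixed $r$.

\begin{proposition}
For every $k\in\Sigma_n$,
\begin{equation}
W(k)=R(n)-\sum_iR(k_i)-n^{2-q}I(k/n).
\label{exact}
\end{equation}
\end{proposition}

\begin{proof}
For $q\ne1$, insert (\ref{stirling}) into $W$ and use
\[
\int_0^k\ln_qu\,du=\frac{k^{2-q}}{(1-q)(2-q)}-\frac{k}{1-q},\qquad\ln_{2-q}r_i=\frac{1-r_i^{q-1}}{1-q}.
\]
The linear terms cancel because $\sum_ik_i=n$, and what remains is (\ref{exact}). The case $q=1$ follows by continuity.
\end{proof}

\section{$\alpha$-Divergence and Large Deviation Estimates}
\label{sec:ld}

In this section $r$ is fixed. Choose $k^*\in\Sigma_n$ with $|k_i^*-nr_i|\le1$ for all $i$, and put $P_n^*=b_q(k^*)$. For $q>1$, Definition \ref{def} gives
\begin{equation}
b_q(k)^{1-q}=b_q(k')^{1-q}+(q-1)\big(W(k')-W(k)\big)\qquad(k,k'\in\Sigma_n).
\label{diff}
\end{equation}

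\begin{theorem}[Global form of the local expansion]
\label{thm:global}
Let $1<q<2$ and fix $r$. Uniformly in $k\in\Sigma_n$,
\[
b_q(k)=P_n^*\exp_q\Big(-\frac{n^{2-q}I(k/n)}{(P_n^*)^{1-q}}\Big)\Big(1+O\big(n^{-(2-q)/2}\big)\Big).
\]
For $d=1$, formula (\ref{source}) holds uniformly in any range $|k-nr|=o(n)$.
\end{theorem}

\begin{proof}
Put $J=n^{2-q}I(k/n)$. By (\ref{R1}) and the boundedness of $R$, we have $|R(y)-R(m)|\le C|y-m|/m$ for all $y\ge0$ and $m\ge1$. Hence (\ref{exact}) gives
\[
W(k^*)-W(k)=J+O(n^{-q}+|k/n-r|).
\]
Since $|k/n-r|\le Cn^{-(2-q)/2}\sqrt J$, the error is $O(n^{-(2-q)/2}(1+J))$. On the other hand, $(P_n^*)^{1-q}+(q-1)J\ge(q-1)(1+J)$. The first claim now follows from (\ref{diff}) with $k'=k^*$. For $d=1$, (\ref{phi}) gives $J=\frac12x_k^2(1+O(|k-nr|/n))$, which proves the second.
\end{proof}

\begin{theorem}[Large deviations]
\label{thm:ld}
Fix $r$, and let $A\subset\mathcal S$ be a Jordan measurable set whose closure does not contain $r$.
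\begin{enumerate}
\item[(i)] If $0<q<1$, then $\Pr(K/n\in A)=0$ for all large $n$.
\item[(ii)] If $1<q<q_c$, then $n^{q-2}\ln_qb_q(k)+I(k/n)\to0$ uniformly on $\Sigma_n$, and
\[
\lim_{n\to\infty}n^{\frac1{q-1}-d-1}\Pr(K/n\in A)=\int_A\big[(q-1)I(p)\big]^{-\frac1{q-1}}dp .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $W(k^*)+\lambda\le0$, since $b_q(k^*)\le1$. So $b_q(k)>0$ forces $W(k^*)-W(k)<1/(1-q)$. By (\ref{exact}) this difference is $n^{2-q}I(k/n)+O(n^{1-q})$, which tends to infinity uniformly for $k/n\in A$.

(ii) Let $k'$ maximize $W$. Then $b_q(k')\ge1/N$, and $W(k')=O(1)$ by (\ref{exact}). Hence (\ref{diff}) gives
\[
b_q(k)^{1-q}=(q-1)n^{2-q}I(k/n)+O(n^{d(q-1)}).
\]
The condition $q<q_c$ is equivalent to $d(q-1)<2-q$, so the first claim follows. As $(2-q)s=s-1$, we also get $b_q(k)\sim n^{1-s}[(q-1)I(k/n)]^{-s}$ uniformly for $k/n\in A$. The sum over these $k$ is a Riemann sum with cells of volume $n^{-d}$.
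\end{proof}

\begin{remark}
Theorem 16 of Ref.~\onlinecite{SS26} asserts, for $q<1$, a negative limit for $n^{q-2}$ times the $q$-logarithm of a tail probability. This cannot hold, because $\ln_q$ is then bounded on $[0,1]$. Part (i) replaces that assertion.
\end{remark}

\section{Generalized Central Limit Theorem with the Sharp Rate}
\label{sec:clt}

\subsection{The Scaling Law}
\label{sec:scale}

We first motivate the scale. Suppose that $b_q$ has height $P$ and width $\sigma$. The curvature of $n^{2-q}I(k/n)$ has order $n^{-q}$, and (\ref{rescale}) divides it by $P^{1-q}$. This suggests
\begin{equation}
\sigma^2=n^qP^{1-q}.
\label{sigmaP}
\end{equation}
Total mass one then requires $P\sigma^dZ\sqrt{r_0\cdots r_d}=1$. The solution of these two equations is
\begin{equation}
\sigma=\Big[n^q\big(Z\sqrt{r_0\cdots r_d}\,\big)^{q-1}\Big]^{\frac1{2+d(1-q)}},\qquad P=\frac1{\sigma^dZ\sqrt{r_0\cdots r_d}} .
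\label{scale}
\end{equation}
The exponent of $n$ in $\sigma$ reaches $1$ at $q=q_c$. At that point the distribution fills the simplex.

\subsection{Discrete Estimates}

In this subsection $P$ and $\sigma$ are any positive numbers satisfying (\ref{sigmaP}). Put
\[
m_i=nr_i,\qquad\eta_i=\frac1{\sigma\sqrt{r_i}},\qquad\epsilon_i=\frac{\sigma}{n\sqrt{r_i}},\qquad\beta_i=r_i^{1-q}\eta_i,
\]
\[
\eta=\frac1{\sigma\sqrt\rho},\qquad\epsilon=\frac\sigma{n\sqrt\rho},\qquad\delta=\eta+\epsilon .
\]
Direct substitution gives
\begin{equation}
m_i=\frac1{\epsilon_i\eta_i},\qquad P^{q-1}m_i^{-q}=\beta_i\eta_i,\qquad\frac\epsilon\eta=\Big(\frac Pn\Big)^{1-q},\qquad\frac{\beta_i}{\epsilon_i}=\Big(\frac P{m_i}\Big)^{q-1}.
\label{ids}
\end{equation}
If $P\le1$ and $\delta\le1$, then $m_i\ge\delta^{-2}\ge1$, and consequently
\begin{equation}
\epsilon\le\eta,\ \ \beta_i\le\eta\quad(q\le1),\qquad\qquad\eta\le\epsilon,\ \ \beta_i\le\delta^{q-1}\epsilon\quad(q\ge1).
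\label{order}
\end{equation}

The standardization $k\mapsto(\eta_i(k_i-m_i))_{i=0}^d$ maps the integer vectors with sum $n$ into the $d$-dimensional Euclidean space $H=\{z:\sum_i\sqrt{r_i}z_i=0\}$. The image is a translate of the lattice generated by $\xi_j=\eta_je_j-\eta_0e_0$, $1\le j\le d$, where the $e_i$ are the coordinate vectors. Centered at the image points, the translates of $Q=\sum_j[-\frac12,\frac12)\xi_j$ tile $H$. We call them cells. Their diameter is at most $C\eta$. The Gram determinant of the $\xi_j$ is $\prod_{i=0}^d\eta_i^2\cdot\sum_{i=0}^d\eta_i^{-2}$, so their volume is
\[
v=\sigma^{-d}(r_0\cdots r_d)^{-1/2}\le C\eta^d .
\]

For $z\in H$, let $\hat z$ be the center of its cell, and let $k$ be the corresponding integer vector, so that $k_i=m_i(1+\epsilon_i\hat z_i)$. The \emph{step-function density} is $f(z)=b_q(k)/v$, with $f(z)=0$ if $k\notin\Sigma_n$. Norms $\|\cdot\|_1$ are taken over $H$, so $\|f-\mathcal G_q\|_1$ is twice the total variation distance. Define
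\[
\Phi(z)=\sum_i\epsilon_i^{-2}\phi(\epsilon_iz_i),\qquad U(z)=\Phi(\hat z)+P^{q-1}\sum_i\big[R(k_i)-R(m_i)\big],
\]
with $U=+\infty$ and $\psi(U)=0$ if $k\notin\Sigma_n$. By (\ref{exact}), $W+P^{1-q}U$ is constant. Thus (\ref{rescale}) gives
\begin{equation}
\exp_q(W+\lambda)=P\,\psi(U+\ell),
\label{ell}
\end{equation}
where the constant $\ell$ is an invertible affine function of $\lambda$. The first correction to $U\approx|z|^2/2$ will be
\begin{equation}
h(z)=z\cdot(\hat z-z)+\frac12\sum_i\beta_iz_i-\frac q6\sum_i\epsilon_iz_i^3 .
\label{h}
\end{equation}
Under (\ref{order}) we have $|h(z)|\le C\delta(1+|z|^3)$ on $H$. Below, $B$ is the unit ball of $H$, and $\delta_0\in(0,1)$ is a constant depending on $q$ and $d$, which we decrease finitely many times.

\begin{lemma}
\label{lem:U}
There is $c_0>0$ such that the following holds when $P\le1$ and $\delta\le\delta_0$. On $\Omega=\{|z|\le c_0/\delta\}$,
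\begin{gather}
U=\tfrac12|z|^2+h+O\big(\delta^2(1+|z|^4)\big),\label{U1}\\
\big|U-\tfrac12|z|^2\big|\le C\delta(1+|z|^3),\qquad U\ge\tfrac14(|z|^2-1).\label{U2}
\end{gather}
Outside $\Omega$ we have $U\ge c|z|/\delta$. On $B$ we have $-\frac14\le U\le\frac34$.
\end{lemma}

\begin{proof}
If $|z|\le1/(4\delta)$, then $|\epsilon_i\hat z_i|\le1/2$, so $k_i\ge m_i/2$. Since $k_i-m_i=\hat z_i/\eta_i$, equations (\ref{R2}) and (\ref{ids}) give
\begin{equation}
P^{q-1}[R(k_i)-R(m_i)]=\tfrac12\beta_i\hat z_i+O\big(\beta_i(\eta_i+\epsilon_i\hat z_i^2)\big).
\label{Rloc}
\end{equation}
By (\ref{phi}), $\Phi(\hat z)=\frac12|\hat z|^2-\frac q6\sum_i\epsilon_i\hat z_i^3+O(\epsilon^2|\hat z|^4)$. Using $|\hat z-z|\le C\eta$ and $\beta_i\le\delta$, we obtain (\ref{U1}) and the first part of (\ref{U2}). Choose $c_0\le1/4$ and $\delta_0$ so small that $C\delta(1+|z|^3)$ is at most $(1+|z|^2)/4$ on $\Omega$ and at most $1/4$ on $B\subset\Omega$. This gives the rest of (\ref{U2}) and the claim on $B$.

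Now let $z\notin\Omega$ and $k\in\Sigma_n$, so that $|\hat z|\ge|z|/2\ge c_0/(2\delta)$. Applying (\ref{phi}) to the largest coordinate gives
\[
\Phi(\hat z)\ge c\min(|\hat z|^2,|\hat z|/\delta)\ge c'|\hat z|/\delta.
\]
For small $\delta_0$ it therefore suffices to prove $P^{q-1}|R(k_i)-R(m_i)|\le C|\hat z_i|$. If $k_i\ge m_i/2$, then (\ref{R1}) bounds the left side by $4\beta_i|\hat z_i|$. Otherwise $|\hat z_i|\ge1/(2\epsilon_i)$, and the left side is at most $P^{q-1}R(m_i)$. This is at most $C\beta_i/\epsilon_i$ for $q<1$, at most $2\sqrt{m_i}=2/\epsilon_i$ for $q=1$, and at most $C$ for $q>1$. In each case it is $O(|\hat z_i|)$.
\end{proof}

For lower bounds we use the direction of the rarest outcome. Choose $j$ with $r_j=\rho$, and put $w=e_j-\sqrt\rho\,(\sqrt{r_0},\dots,\sqrt{r_d})\in H$. Then
\begin{equation}
w_j=|w|^2=1-\rho\ge\tfrac12,\qquad z\cdot w=z_j\ \ (z\in H),\qquad\sum_i\epsilon_iw_i^3=(1-\rho)(1-2\rho)\epsilon .
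\label{w}
\end{equation}

\begin{lemma}
\label{lem:lower}
Let $q<1+2/d$, let $F$ be a function that is constant on each cell, and put $\Delta=\|F-\mathcal G_q\|_1$.
\begin{enumerate}
\item[(i)] We have $\Delta\ge c\min(1,\eta)$.
\item[(ii)] Suppose that $P\le1$, $\delta\le\delta_0$, and $F=Z^{-1}\psi(\mu U+\ell)$ on $B$, with constants satisfying $|\mu-1|+|\ell|\le1/8$. Then $\Delta\ge c\,(\eta+(1-2\rho)\epsilon+\epsilon^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Some edge $\xi$ of $Q$ has length at least $\eta$. Consider the segments $y+t\xi/|\xi|$, $\frac14\le t\le\frac34$, with $y\in H$, $y\perp\xi$ and $|y|\le\frac12$. Along each of them $\partial_t\mathcal G_q\le-c$, by (\ref{bilip}). The cells cut a segment into at most $2+1/(2\eta)$ pieces. On a piece of length $l$, the integral of $|F-\mathcal G_q|$ is at least $cl^2$. By the Cauchy-Schwarz inequality, the squared lengths sum to at least $c\min(1,\eta)$. For $d=1$ this is the claim, and for $d>1$ we integrate over $y$.

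(ii) For $q\le1$ this follows from (i) and (\ref{order}). Let $q>1$. On $B$, both $\mu U+\ell$ and $|z|^2/2$ lie in $[-1/2,1]$. Hence (\ref{bilip}) gives $\int_B|\mu U+\ell-|z|^2/2|\le C\Delta$. By (\ref{Rloc}) and (\ref{order}),
\[
U(z)=\Phi(z)+\tfrac12\sum_i\beta_iz_i+O(\eta+\delta^{q-1}\epsilon^2)\qquad(z\in B).
\]
Using (i) to bound $\eta$, we find a polynomial $\Pi$ of degree at most two with
\[
\int_B|\Phi-\Pi|\le C(\Delta+\delta^{q-1}\epsilon^2).
\]
The third and fourth forward differences with step $w/8$ annihilate $\Pi$. So these differences of $\Phi$ satisfy the same bound in $L^1(\{|z|\le1/2\})$. They are constant multiples of averages of $\partial_w^3\Phi$ and $\partial_w^4\Phi$ over segments in $B$. On $B$, by (\ref{w}),
\begin{align*}
\partial_w^4\Phi&=q(q+1)\sum_i\epsilon_i^2w_i^4(1+\epsilon_iz_i)^{-q-2}\ge c\epsilon^2,\\
\partial_w^3\Phi&=-q\sum_i\epsilon_iw_i^3(1+\epsilon_iz_i)^{-q-1}=-q(1-\rho)(1-2\rho)\epsilon+O(\epsilon^2).
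\end{align*}
The first line gives $\epsilon^2\le C(\Delta+\delta^{q-1}\epsilon^2)$, hence $\epsilon^2\le C\Delta$ for small $\delta_0$. The second then gives $(1-2\rho)\epsilon\le C\Delta$.
\end{proof}

\subsection{The Sharp Generalized de Moivre-Laplace Theorem}

\begin{theorem}[Sharp generalized de Moivre-Laplace theorem]
\label{thm:main}
Let $d\ge1$ and $0<q<q_c$, and let $f$ be the step-function density of $b_q$ on the scale (\ref{scale}). For every $n\ge1$ and every $r\in\mathcal S$ with $\rho=\min_ir_i>0$,
\begin{equation}
\|f-\mathcal G_q\|_1\asymp\min\Big\{1,\ \frac1{\sigma\sqrt\rho}+(1-2\rho)\frac{\sigma}{n\sqrt\rho}+\frac{\sigma^2}{n^2\rho}\Big\}.
\label{main}
\end{equation}
Moreover, if $\delta=(\sigma^{-1}+\sigma/n)/\sqrt\rho\le\delta_0$, then, with $h$ as in (\ref{h}),
\begin{equation}
\big\|f-\mathcal G_q+Z^{-1}g^qh\big\|_1\le C\delta^2 .
\label{edge}
\end{equation}
All constants depend only on $q$ and $d$.
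\end{theorem}

\begin{proof}
By (\ref{scale}), $P=v/Z\le C\eta^d$. So (\ref{ell}) gives $f=Z^{-1}\psi(U+\ell)$ for some constant $\ell$. Until the last step we assume $\delta\le\delta_0$, which ensures $P\le1$.

\textit{Expansion at $\ell=0$:} We claim that
\begin{equation}
\|\psi(U)-g+g^qh\|_1\le C\delta^2 .
\label{trial}
\end{equation}
Let $q\ge1$. On $\Omega$, expand $\psi$ about $|z|^2/2$, where $\psi'=-g^q$. By (\ref{U2}), all intermediate points are at least $(|z|^2-1)/4$. Hence (\ref{decay}), (\ref{U1}) and (\ref{U2}) bound the integrand by
\[
C\delta^2\big[(1+|z|)^{6}(1+|z|)^{-2s-4}+(1+|z|)^4(1+|z|)^{-2s-2}\big]\le C\delta^2(1+|z|)^{2-2s}.
\]
This is integrable because $s>d+1$. Outside $\Omega$ we have $\psi(U)\le C(|z|/\delta)^{-s}$, $g\le C|z|^{-2s}$ and $g^q|h|\le C\delta|z|^{1-2s}$. Each has integral $O(\delta^{2s-d})$ there, and $2s-d>2$.

Let $q<1$. By Lemma \ref{lem:U}, both $\psi(U)$ and $g$ vanish outside a ball of fixed radius, which lies in $\Omega$ for small $\delta_0$. On this ball, $U-|z|^2/2=h+O(\delta^2)$ has absolute value at most $t:=C\delta$. Since $\psi'=-\psi^q$ is monotone,
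\[
\big|\psi(U)-g+g^q(U-\tfrac12|z|^2)\big|\le t\big[\psi(\tfrac12|z|^2-t)^q-\psi(\tfrac12|z|^2+t)^q\big].
\]
By scaling, $\int_H\psi(\frac12|z|^2\pm t)^qdz=(1\mp(1-q)t)^{\frac q{1-q}+\frac d2}\int_Hg^q$. So the right side has integral $O(t^2)$, which proves (\ref{trial}).

\textit{Mass of the correction:} The last two terms of (\ref{h}) are odd, and $g^qz=-\nabla g$. Therefore $\int g^qh=-\int\nabla g\cdot(\hat z-z)$. On each cell $\hat z-z$ has mean zero, so we may subtract from $\nabla g$ its mean over the cell. This gives
\[
\Big|\int g^qh\Big|\le\frac{C\eta}v\int_{Q-Q}\|\nabla g(\cdot+y)-\nabla g\|_1\,dy\le C\eta^2\|\nabla^2g\|_1 ,
\]
since $Q-Q$ has volume $2^dv$ and diameter at most $C\eta$. Here $\nabla g$ has integrable weak derivatives. For $q\ge1$ this follows from (\ref{decay}). For $q<1$, $g$ is $C^1$, and its second derivatives are bounded by a constant times the distance to the edge of the support raised to the power $\frac1{1-q}-2>-1$.

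\textit{Normalization:} The two preceding steps show that $Z^{-1}\int\psi(U)=1+O(\delta^2)$. Lemma \ref{lem:norm} now gives $\|\psi(U+\ell)-\psi(U)\|_1\le C\delta^2$. Together with (\ref{trial}), this proves (\ref{edge}). On $B$, monotonicity and (\ref{bilip}) give $|\psi(U+\ell)-\psi(U)|\ge c\min(|\ell|,\frac14)$. Hence $|\ell|\le C\delta^2$.

\textit{Lower bound:} Apply Lemma \ref{lem:lower}(ii) with $\mu=1$.

\textit{Upper bound:} By (\ref{edge}), $\|f-\mathcal G_q\|_1\le C(\|g^qh\|_1+\eta+\epsilon^2)$, and $g^q(1+|z|^3)$ is integrable. If $\rho\le1/3$, then $\|g^qh\|_1\le C\delta\le3C(\eta+(1-2\rho)\epsilon)$. If $\rho>1/3$, then $d=1$, $\beta_i\le3\eta$, and $H$ is spanned by $w$. In this case (\ref{w}) gives $|h|\le C(\eta+(1-2\rho)\epsilon)(1+|z|^3)$, with the same conclusion.

\textit{The case $\delta>\delta_0$:} The right side of (\ref{main}) is now bounded below, and the left side is at most $2$. It remains to show $\|f-\mathcal G_q\|_1\ge c$. Choose a constant $\eta_*\le\delta_0/2$ such that $\eta\le\eta_*$ implies $P\le1$. If $\eta>\eta_*$, use Lemma \ref{lem:lower}(i). Otherwise $\epsilon>\delta_0/2\ge\eta$, which forces $q>1$ by (\ref{ids}). The condition $k_j\ge0$ means $\hat z_j\ge-1/\epsilon$. So by (\ref{w}), $f$ vanishes on a half-space at distance at most $C$ from the origin. The density $\mathcal G_q$ is radial and everywhere positive, and therefore gives this half-space mass at least $c$.
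\end{proof}

For $d=1$ we write $r,k,K$ for $r_1,k_1,K_1$. Then $H$ is a line with arclength coordinate
\[
x=\frac{k-nr}{\tau_n},\qquad\tau_n=\sigma\sqrt{r(1-r)}=\big[Z^{q-1}n^qr(1-r)\big]^{\frac1{3-q}} .
\]

\begin{corollary}[Binomial case]
\label{cor}
Let $d=1$ and $0<q<3/2$.
\begin{enumerate}
\item[(i)] For fixed $r$, the law of $(K-nr)/\tau_n$ converges to $\mathcal G_q$, and $\|f-\mathcal G_q\|_1\asymp n^{-\gamma}$, where
\[
\gamma=\frac{\min(q,3-2q)}{3-q}\quad(r\ne\tfrac12),\qquad\gamma=\frac{\min(q,6-4q)}{3-q}\quad(r=\tfrac12).
\]
\item[(ii)] For fixed $r\ne1/2$ and $1<q<3/2$,
\[
\|f-\mathcal G_q\|_1\sim\frac{2q\,|1-2r|}{3(2-q)Z\,r(1-r)}\,\frac{\tau_n}n .
\]
\item[(iii)] Let $r$ depend on $n$, and put $\nu=r(1-r)$. For $q\le1$, $\|f-\mathcal G_q\|_1\to0$ if and only if $n^q\nu\to\infty$. For $q\ge1$, it does so if and only if $n^{3-2q}\nu^{2-q}\to\infty$.
\end{enumerate}
\end{corollary}

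\begin{proof}
Since $\rho\asymp\nu$, we have $\eta^{q-3}\asymp n^q\nu$ and
\[
\epsilon^{q-3}\asymp n^{3-2q}\nu^{2-q}=n^{(1-q)(3-q)}(n^q\nu)^{2-q}.
\]
Now (i) and (iii) follow from (\ref{main}). In (ii), both $\eta$ and $\beta_i$ are $o(\epsilon)$, and $\sum_i\epsilon_iz_i^3=(1-2r)\tau_nx^3/(n\nu)$. Apply (\ref{edge}) together with $\int_{\mathbb R}|x|^3g^qdx=4\int_0^\infty\psi(u)\,du=4/(2-q)$.
\end{proof}

\section{Limit Laws at and above the Critical Index}
\label{sec:crit}

Fix $r$, and let $I_c$ be the divergence $I$ at $q=q_c$. For $\theta>0$ define
\[
\mathcal F_\theta(p)=\Big[a_\theta+\frac{\theta\,I_c(p)}{d+1}\Big]^{-(d+1)}\qquad(p\in\mathcal S),
\]
where $a_\theta>0$ makes the integral one. This constant exists and is unique. Indeed, the integral is continuous and strictly decreasing in $a_\theta$ and tends to $0$ at infinity. It diverges as $a_\theta\downarrow0$, because $I_c(p)\le C|p-r|^2$.

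On the hyperplane $\sum_ip_i=1$, put $\bar f(p)=n^db_q(k)$ if $k\in\Sigma_n$ and $|np_j-k_j|<1/2$ for $1\le j\le d$. This is the step-function density of $K/n$. Extend $\bar f$ and $\mathcal F_\theta$ by zero.

\begin{theorem}
\label{thm:crit}
Fix $r$.
\begin{enumerate}
\item[(i)] If $q=q_n$ satisfies $(q_n-q_c)\ln n\to t\in\mathbb R$, then, with $\theta=e^{-(d+1)t}$,
\[
\max_{k\in\Sigma_n}|n^db_q(k)-\mathcal F_\theta(k/n)|\to0 .
\]
\item[(ii)] If $q=q_c$, then $\int|\bar f-\mathcal F_1|\,dp\asymp1/n$.
\item[(iii)] Let $q_c<q<2$, $\omega_n=N^{1-q}n^{2-q}\asymp n^{-(d+1)(q-q_c)}$, and $\bar I=d!\int_{\mathcal S}I\,dp$. Uniformly on $\Sigma_n$,
\[
Nb_q(k)=1-\omega_n\big(I(k/n)-\bar I\big)+o(\omega_n).
\]
In particular, $\sum_k|b_q(k)-1/N|\sim\omega_n\,d!\int_{\mathcal S}|I-\bar I|\,dp$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{exact}) and $2-q-d(q-1)=(d+1)(q_c-q)$,
\begin{equation}
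n^db_q(k)=\Big[A_n+(q-1)\Big(n^{(d+1)(q_c-q)}I(k/n)+n^{-d(q-1)}\sum_iR(k_i)\Big)\Big]^{-\frac1{q-1}},
\label{macro}
\end{equation}
where $A_n$ is an invertible affine function of $\lambda$.

(i) As $q_n\to q_c$, we have $I\to I_c$ uniformly, $R$ stays uniformly bounded, and $n^{(d+1)(q_c-q_n)}\to\theta$. Replace $A_n$ in (\ref{macro}) by a constant $a>0$. The right side becomes $[a+\theta I_c(k/n)/(d+1)]^{-(d+1)}+o(1)$, uniformly in $k$. By Riemann summation, the total mass is eventually above $1$ if $a<a_\theta$ and below $1$ if $a>a_\theta$. Monotonicity gives $A_n\to a_\theta$, which proves (i).

(ii) Put $\bar R(y)=\int_y^\infty\{u\}u^{-q}du\le C\min(1,y^{1-q})$. A suitable trial value of $A_n$ in (\ref{macro}) gives the step function $\tilde f$ with values
\[
\Big[a_1+\frac1{d+1}\Big(I(k/n)-n^{-d(q-1)}\sum_i\bar R(k_i)\Big)\Big]^{-(d+1)}.
\]
The bracket is at least $a_1/2$ for large $n$. Consider a cell with $\min_ik_i\ge d$, on which $p_i\asymp k_i/n$. Since $(d+1)(q-1)=1$, we have $n^{-d(q-1)}\bar R(k_i)\le Cn^{-1}p_i^{1-q}$. Also, the derivative of $r_i\phi(p_i/r_i-1)$ is $\ln_q(p_i/r_i)=O(p_i^{1-q})$. On these cells, therefore, $|\tilde f-\mathcal F_1|\le Cn^{-1}\sum_ip_i^{1-q}$, and the sum is integrable over $\mathcal S$ because $q<2$. The rest of the two supports has volume $O(1/n)$, and both functions are bounded. Hence $\int|\tilde f-\mathcal F_1|=O(1/n)$. Lemma \ref{lem:norm} gives $\int|\bar f-\tilde f|=|1-\int\tilde f|=O(1/n)$, proving the upper bound.

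There are at least $cn^{d-1}$ cells with $k_1=0$. Each has mass at least $cn^{-d}$ by (i), and at least half of it lies outside $\mathcal S$. This proves the lower bound.

(iii) As $R$ is bounded, (\ref{macro}) gives
\[
(Nb_q(k))^{1-q}=A_n'+(q-1)\omega_n\big(I(k/n)+O(n^{q-2})\big)
\]
with $A_n'$ independent of $k$. The average of $Nb_q$ over $\Sigma_n$ is $1$, so its minimum is at most $1$ and its maximum at least $1$. Hence $A_n'=1+O(\omega_n)$. Taylor's formula gives $Nb_q(k)=1-s(A_n'-1)-\omega_nI(k/n)+o(\omega_n)$ uniformly. Averaging over $k$ yields $-s(A_n'-1)=\omega_n\bar I+o(\omega_n)$, and both claims follow.
\end{proof}

For $d=1$ the critical index corresponds to $\alpha=0$, the Hellinger case, and
\begin{equation}
\mathcal F_1(p)=\Big[a_1+2\Big(1-\sqrt{pr}-\sqrt{(1-p)(1-r)}\Big)\Big]^{-2},\qquad0\le p\le1.
\label{hell}
\end{equation}

\begin{remark}[Optimality of the range]
For fixed $r$ and $q_c\le q<2$, each $K_i/n$ has a bounded nondegenerate limit. By the convergence of types theorem, any nondegenerate limit of $K_i$ under another centering and scaling is an affine image of this one, and so is bounded. A $q$-Gaussian with $q>1$ has unbounded marginals. Thus the $q$-Gaussian limit holds exactly for $q<q_c$.
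\end{remark}

\begin{remark}[The scale $n^{q/2}$]
Let $d=1$ and fix $r$. By Corollary \ref{cor} and Theorem \ref{thm:crit}, $|K-nr|/n^{q/2}$ tends in probability to $0$ for $q<1$ and to $\infty$ for $q>1$. So the convergence in distribution asserted in Eq.~(51) of Ref.~\onlinecite{SS26} holds, for the distribution defined there, only when $q=1$. For $q>1$ the local formula (\ref{source}) is correct, but a window with bounded $x_k$ carries vanishing probability.
\end{remark}

\section{Relation to the Numerical Verification}
\label{sec:linear}

In Section VI of Ref.~\onlinecite{SS26}, the weights are shifted by their maximum and then normalized linearly. We read this as the distribution
\[
b_q^{\rm lin}(k)=\frac{\exp_q(W(k)-\max W)}{\sum_{k'\in\Sigma_n}\exp_q(W(k')-\max W)} .
\]
For $q\ne1$ this is a different model from Definition \ref{def}, because by (\ref{rescale}) a shift inside $\exp_q$ also changes the width. The next result accounts for the agreement with the scale $n^{q/2}$ reported there. For $d=1$ it covers all $0<q<2$.

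\begin{theorem}
\label{thm:linear}
Fix $r$ and let $0<q<1+2/(d+1)$. The step-function density $f^{\rm lin}$ of $b_q^{\rm lin}$ on the scale $\sigma=n^{q/2}$ satisfies
\[
\|f^{\rm lin}-\mathcal G_q\|_1=O\big(n^{-\min(q,2-q)/2}\big).
\]
This order is exact if $q\le1$ or $\rho<1/2$.
\end{theorem}

\begin{proof}
Take $P=1$ in (\ref{sigmaP}), so that $\delta\asymp n^{-\min(q,2-q)/2}$. Then $f^{\rm lin}$ is proportional to $\psi(U+\ell)$ with $\ell=-\min U$. By Lemma \ref{lem:U}, $U\ge0$ outside $B$ and $U=|z|^2/2+O(\delta)$ on $B$. Hence $\ell=O(\delta)$.

We claim that $\|\psi(U+\ell)-g\|_1\le C\delta$. For $q<1$, both functions vanish outside a fixed ball, and the claim follows from (\ref{U2}). Let $q\ge1$. On $\Omega$, the mean value theorem, (\ref{decay}) and (\ref{U2}) bound the difference by $C\delta(1+|z|)^{1-2s}$. Since $r$ is fixed, $|z|\le C/\delta$ wherever $U$ is finite. So outside $\Omega$ we have $U\ge c|z|^2$, and both functions are at most $C|z|^{-2s}\le C'\delta|z|^{1-2s}$. These bounds are integrable because $2s>d+1$, proving the claim.

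It follows that $f^{\rm lin}=Z^{-1}\kappa\,\psi(U+\ell)$ with $\kappa=1+O(\delta)$, which gives the upper bound. By (\ref{rescale}), $\kappa\psi(u)=\psi(\kappa^{1-q}u-\ln_q\kappa)$. So Lemma \ref{lem:lower}(ii) applies, and its lower bound has order $\delta$ if $q\le1$ or $\rho<1/2$.
\end{proof}

\section{Conclusion}
\label{sec:end}

For $q\ne1$ the normalizing constant of the generalized multinomial distribution sets its width as well as its height. For fixed outcome parameters, the resulting fluctuations have size $n^{q/(2+d(1-q))}$ and are $q$-Gaussian as long as $q<(d+2)/(d+1)$. At this index they reach the size of the simplex, and the whole $\alpha$-divergence appears in the limit density. Above it, the limit is uniform and the divergence survives only in the first correction.

The rates obtained in the three regimes are sharp, and below the critical index they are uniform in the outcome parameters. We have not tracked the dependence of the constants on $d$, so the case of a growing number of outcomes remains open.

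\end{document}
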